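# Completeness without independence: strong instruments and an order condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study completeness in the first stage $X=\mu(\lambda\nu(Z)+\varepsilon)$ when $\varepsilon$ is not independent of $Z$. The index $\nu(Z)$ has full support. The conditional characteristic function of $\varepsilon$ satisfies regularity conditions which allow either polynomial decay with smooth dependence on the index, or exponential decay with analytic dependence. They cover Laplace, gamma, logistic and finite-variance Student errors with varying scale, but not heteroskedastic Gaussian errors.

If this characteristic function has no zeros, then in any dimension $X$ is bounded complete for $Z$ once $\lambda$ exceeds a threshold. With a scalar regressor and a scalar instrument, we also allow zeros in a compact set, assuming that the error law has zero-free limits and, in the analytic case, that $\lambda$ exceeds a threshold. The numbers of unidentified directions and of overidentifying restrictions are then finite, and their difference is the signed number of zeros. This gives an order condition which, within this class, is necessary and generically sufficient for bounded completeness. It fails, at every instrument strength and stably under perturbation, in an elementary monotone first stage.

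## 1 Introduction

Given two random vectors $X$ and $Z$, consider the implication

$$E[h(X)\mid Z]=0\ \text{a.s.}\quad\Longrightarrow\quad h(X)=0\ \text{a.s.}\tag{1.1}$$

We call $X$ complete, P-complete or bounded complete for $Z$ when (1.1) holds for all integrable, all polynomially bounded or all bounded $h$, respectively. These conditions replace the rank condition in nonparametric instrumental regression (Newey and Powell, 2003) and in nonclassical measurement error models (Hu and Schennach, 2008). They cannot be tested without further restrictions (Canay et al., 2013), so they have to be justified by a model of the first stage.

The two main models available are the exponential family of Newey and Powell (2003) and the additive model of D'Haultfœuille (2011), which builds on Mattner (1992). In the latter, $X$ is an arbitrary function of $\nu(Z)+\varepsilon$, where $\varepsilon$ is independent of $Z$ and has a zero-free characteristic function. Independence makes the conditional expectation a convolution, and it excludes even heteroskedasticity. Whether it can be weakened is the first question left open in that paper.

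Later work has taken other routes. Hu and Shiu (2018) show that completeness is inherited from a known complete sequence of densities, if the deviations from it along a convergent sequence of instrument values are suitably controlled. Hu et al. (2017) treat a class of compactly supported kernels. Andrews (2017) and Chen et al. (2014) prove genericity results, which suggest that completeness is a weak requirement when there are as many continuous instruments as regressors. Recent work on instrument strength takes completeness as given (Han et al., 2026).

This paper removes independence and works with the conditional characteristic function $\psi(v,\xi)$ of $\varepsilon$ given $\nu(Z)=v$. Under a large support condition and the regularity conditions of section two, we obtain two results.

First, if $\psi$ has no zeros, a sufficiently strong instrument gives bounded completeness in any dimension. The scale and shape of the error may vary with the instrument. The conclusion is exact at a finite strength. Read in the opposite direction, it gives exact injectivity for small nonclassical measurement errors, a regime in which Evdokimov and Zeleneev (2024) obtain approximate identification.

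Second, in the scalar case, the zeros of $\psi$ determine an integer $\kappa$ such that

$$\#\{\text{unidentified directions}\}-\#\{\text{overidentifying restrictions}\}=\kappa .$$

In a linear model the left side is the number of regressors minus the number of instruments. Here there is one of each, yet $\kappa$ can be any even integer. The nonparametric model thus has an order condition of its own, $\kappa\le0$, which counting variables does not reveal.

The proofs borrow from operator theory. Approximating an inverse by the reciprocal of a symbol is the classical parametrix method, developed for operators of infinite order by Boutet de Monvel (1972) and Aoki (1986). The spaces and block estimates follow ideas of Feichtinger (1981) and Sjöstrand (1994). Winding number formulas are classical for Wiener–Hopf operators (Krein, 1958), to which we reduce the problem, and for elliptic pseudodifferential operators (Hörmander, 1979). Our operators are not Fredholm on $L^1$ or $L^\infty$, and their exponential rate of smoothing may change from point to point. The main work is to compute their null spaces in these two spaces nonetheless.

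Section two states the results and section three applies them to instrumental regression. Section four concludes. All proofs are in section five.

## 2 Main results

Covariates are omitted, since everything can be read conditionally on them. The model is

$$X=\mu(X^*),\qquad X^*=\lambda V+\varepsilon,\qquad V=\nu(Z)\in\mathbb R^p,\tag{2.1}$$

where $\mu$ is measurable and $\lambda>0$ is the strength of the instrument. As in D'Haultfœuille (2011), $\mu$ allows for censored, ordered and count regressors. Write $\langle x\rangle=1+|x|$.

**A1.** $V$ has an almost everywhere positive density on $\mathbb R^p$, and $\varepsilon$ has a density $f(\cdot\mid v)$ given $V=v$.

Let $\psi(v,\xi)=\int e^{i\xi\cdot e}f(e\mid v)\,de$. We work throughout in one of two settings, smooth (S) or holomorphic (H). A function $a(v,\xi)$ is *regular* if its $\xi$-derivatives of orders $0,\dots,p+1$ have the following property.

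* In (S), each has $v$-derivatives of all orders, which are jointly continuous and are bounded when $\xi$ stays in a bounded set.
* In (H), each extends to $v$ in the tube $\mathcal T=\{v\in\mathbb C^p:|\operatorname{Im}v|<1\}$. The extension is jointly continuous, holomorphic in $v$, and bounded when $\xi$ stays in a bounded set.

The width of the tube is a normalization of $V$. A regular function is *moderate* if, for $1\le|\beta|\le p+1$,

$$\text{(S)}\quad|\partial_v^\alpha\partial_\xi^\beta a|\le C_\alpha/\langle\xi\rangle\ \text{ for all }\alpha,\qquad\qquad\text{(H)}\quad|\partial_\xi^\beta a|\le L^{|\beta|}\ \text{ on }\mathcal T.\tag{2.2}$$

**A2.** $\psi(v,\xi)=\psi_0(\xi)e^{\Phi(v,\xi)}$, where $\psi_0$ is the characteristic function of a law $F_0$ and has no real zeros, $\Phi$ is moderate, and $\Phi(v,0)=0$.

Independence corresponds to $\Phi=0$. The factor $\psi_0$ may decay at any rate, so $\varepsilon$ may contain an independent Gaussian component.

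Setting (S) covers gamma errors, $\psi=(1-i\sigma(v)\xi)^{-m(v)}$, and multivariate Laplace-type errors, $\psi=(1+\xi'\Sigma(v)\xi)^{-m(v)}$. The parameters can be any smooth functions that have bounded derivatives and stay in compact subsets of their ranges.

Setting (H) covers $\varepsilon=\sigma(V)e$, with $p=1$ and $e$ independent of $V$, where $e$ is logistic or Student with more than two degrees of freedom. It suffices that $\sigma$ be bounded and holomorphic on $\mathcal T$, with $|\arg\sigma|\le\pi/4$. Indeed, the logarithms of these characteristic functions have bounded first and second derivatives in that sector. Gaussian errors with varying variance are not covered, because $\Phi$ is then quadratic in $\xi$.

For unbounded $h$ we use the following condition, where $k$ is a nonnegative integer.

**A3($k$).** The $k$-th absolute moments of $F_0$ and of the $f(\cdot\mid v)$ are uniformly bounded. The $\xi$-derivatives of $\Phi$ of orders $1,\dots,p+k+1$ are continuous and bounded, together with each of their $v$-derivatives in (S), and on $\mathcal T\times\mathbb R^p$ in (H).

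**Theorem 2.1** *Suppose that (2.1), A1 and A2 hold. There is a finite $\lambda_0$ such that, for every $\lambda>\lambda_0$:*

*1) $X$ is bounded complete for $Z$.*

*2) Under A3($k$), (1.1) holds whenever $h(\mu(x))=O(\langle x\rangle^k)$. In particular, $X$ is P-complete for $Z$ if A3($k$) holds for all $k$ and $\mu$ is polynomially bounded.*

*3) Under A3($k$), if the densities of $V$ and $X^*$ are bounded below by a positive multiple of $\langle\cdot\rangle^{-k}$, then $X$ is complete for $Z$.*

*4) $V$ is complete for $X^*$.*

*In (S), $\lambda_0$ depends only on $p$ and finitely many $C_\alpha$. In (H), one can take $\lambda_0=c_pL$, where $c_p$ depends only on $p$.*

Part 4 is the statement needed in measurement error models, where $V$ is the true variable and $X^*/\lambda$ is its measure.

The idea of the proof is as follows. In a convolution model, one recovers the frequency $\eta$ of $h$ by dividing by $\psi_0(\eta)$. Here we divide by $\psi(v,\eta)$ before integrating over $v$. Other frequencies $\xi$ then leak in, with a weight that can reach $e^{cL|\xi-\eta|}$ in (H). The integral over $v$ oscillates, however, and contributes a factor $e^{-\lambda|\xi-\eta|}$. When $\lambda$ dominates $L$, the total leakage is a contraction.

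The next result shows that neither the threshold nor the bound (2.2) can be dropped.

**Proposition 2.2** *Let $p=1$, let $V$ be as in A1, and consider setting (H).*

*1) There is $c>0$ such that, for every $L>0$, some conditional density satisfies A2 with constant $L$, but $X^*$ is not bounded complete for $V$ at $\lambda=cL$.*

*2) Let $\Gamma$ be any positive function tending to infinity. There is a conditional density with $\psi=e^{-|\xi|+\Phi}$, where $\Phi$ is regular and bounded and $|\partial_\xi\Phi|+|\partial_\xi^2\Phi|\le\Gamma(|\xi|)$, such that $X^*$ is not bounded complete for $V$ at any $\lambda>0$.*

We now take $p=1$ and allow $\psi$ to vanish. A single characteristic function is a curve in $\mathbb C$, which can be expected to miss the origin. A conditional one maps the $(v,\xi)$ plane to $\mathbb C$, and its nondegenerate zeros persist under perturbation. Zeros are therefore a normal feature of models without independence. The following condition replaces A2.

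**A4.** $p=1$ and $\psi$ is regular. As $v\to\pm\infty$, $\psi(v,\cdot)$ converges pointwise to a characteristic function $\psi_\pm$ of class $C^2$ without real zeros. For some $R_0>0$, we have $\psi=e^{\ell}$ on $\{|\xi|\ge R_0\}$, with $\ell$ moderate on that set.

Under A4 the real zeros of $\psi$ lie in a compact set. Let $\kappa$ be the winding number of $\psi$ along a large counterclockwise rectangle in the $(v,\xi)$ plane. If the zeros are nondegenerate, then

$$\kappa=\sum_{(v,\xi):\ \psi(v,\xi)=0}\operatorname{sign}\operatorname{Im}\big(\overline{\partial_v\psi}\;\partial_\xi\psi\big).\tag{2.3}$$

This integer is even, because $\psi(v,-\xi)=\overline{\psi(v,\xi)}$ and $\psi(v,0)=1$. It does not depend on $\lambda$. It is also unchanged if $\psi$ is replaced by $E[e^{i\xi X^*}\mid V=v]$, so it is a feature of the law of $(X^*,V)$. Define, up to almost sure equality,

$$\mathcal N=\{h\text{ bounded}:E[h(X^*)\mid V]=0\},\qquad\mathcal N^*=\{g:E|g(V)|<\infty,\ E[g(V)\mid X^*]=0\},$$

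and let $d$ and $d^*$ be their dimensions.

**Theorem 2.3** *Suppose that (2.1), A1 and A4 hold. In (S), let $\lambda>0$ be arbitrary. In (H), let $\lambda>cL$, where $c$ is a universal constant. Then $d$ and $d^*$ are finite, and*

$$d-d^*=\kappa.\tag{2.4}$$

*In particular, $X^*$ can be bounded complete for $V$ only if $\kappa\le0$. In (H), every element of $\mathcal N$ has a real analytic version.*

Here $L$ concerns high frequencies only. If it can be made arbitrarily small by increasing $R_0$, every $\lambda>0$ is allowed in (H) as well.

In a linear model satisfying the order condition, the rank condition holds on an open and dense set. The same is true here. Let $\|\cdot\|_*$ denote the $C^K$ norm in $v$ in (S), and the supremum norm on $\mathcal T$ in (H). For another conditional density with a regular characteristic function $\tilde\psi$, put

$$\Delta(\tilde\psi,\psi)=\max_{j\le2}\Big\{\sup_{|\xi|\le R_0}\|\partial_\xi^j(\tilde\psi-\psi)\|_*+\sup_{|\xi|\ge R_0}\|\partial_\xi^j(\tilde\psi/\psi-1)\|_*\Big\}.\tag{2.5}$$

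**Proposition 2.4** *Under the hypotheses of theorem 2.3, with $K$ large enough in (S):*

*1) There is $\delta>0$ such that $\Delta(\tilde\psi,\psi)<\delta$ implies $\tilde d-\tilde d^*=\kappa$ and $\tilde d\le d$.*

*2) There are conditional densities satisfying A4, with the same limits $\psi_\pm$ and with $\Delta(\tilde\psi,\psi)$ arbitrarily small, for which $\tilde d=\max(\kappa,0)$.*

The order condition can fail in simple models. Let $e$ be standard Laplace, $G$ gamma with shape 4 and scale 1, and $W$ uniform on $[0,1]$, with $e,G,W,V$ independent. Consider

$$X=\lambda V+e+G\,\mathbf 1\{W\le s(V)\},\qquad s(v)=\frac{0.9}{1+e^{-v}}.\tag{2.6}$$

The instrument raises $X$ for every individual. It does so directly, and also by inducing some individuals to take an additional amount $G$. The conditional density is positive everywhere, and

$$\psi(v,\xi)=\frac{1-s(v)+s(v)(1-i\xi)^{-4}}{1+\xi^2}$$

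satisfies A4 in (S). It vanishes exactly when $s(v)=4/5$ and $\xi=\pm1$. At both points $\partial_v\psi<0$ and $\operatorname{Im}\partial_\xi\psi<0$, so $\kappa=2$.

Hence bounded completeness fails in (2.6) for every $\lambda$, and for each $\lambda$ it fails on a whole neighborhood in the sense of (2.5). Taking shape $4j$ and replacing $0.9$ by a number close enough to one gives $\kappa=2j$. Replacing $s(v)$ by $s(-v)$ changes the sign of $\kappa$.

This does not contradict the genericity results of Andrews (2017) and Chen et al. (2014). Their perturbations need not be small relative to $\psi$ at high frequencies. Those measured by (2.5) are, and so they preserve the rate of decay of $\psi$, which is the degree of ill-posedness.

## 3 Implications for the nonparametric instrumental regression

Consider the system

$$Y=\varphi(X)+U,\qquad E[U\mid Z]=0,\qquad X=\mu(\lambda\nu(Z)+\varepsilon).\tag{3.1}$$

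Neither error is assumed to be independent of $Z$, and $\mu$ need not be monotone. The usual control variable argument is therefore unavailable.

**Proposition 3.1** *Suppose that (3.1) holds.*

*1) Under the hypotheses of part 1, 2 or 3 of theorem 2.1, $\varphi$ is identified in the corresponding class of functions.*

*2) Under the hypotheses of theorem 2.3, let $X=X^*$ and $Z=V$, and let $\varphi$ be known to be bounded. The identified set is an affine space of finite dimension $d\ge\kappa$. The integrable $g$ for which the model implies $E[g(V)E(Y\mid V)]=0$ form a space of dimension $d-\kappa$.*

*3) Under the hypotheses of theorem 2.3 in (H), suppose that $X=\mu(X^*)$ has an atom. Then $X$ is bounded complete for $Z$, and a bounded $\varphi$ is identified, whatever the value of $\kappa$.*

By part 2, only finitely many real numbers can be missing from the identification of $\varphi$. When $\kappa<0$, a single instrument for a single regressor yields at least $|\kappa|$ restrictions on the reduced form (see Chen and Santos, 2018, on overidentification in such models). Part 3 applies to censored, top-coded and discrete regressors.

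## 4 Conclusion

Within the two regularity classes considered, independence of the first stage error can be replaced by a condition on instrument strength. In the scalar case, the obstruction to generic bounded completeness is a single integer, computed from the zeros of the conditional characteristic function. Errors whose dependent part is smoother than exponential remain outside the theory, and proposition 2.2 shows that zero-freeness and strength alone cannot handle them. We have also not treated zeros when there are several regressors.

## 5 Proofs

### 5.1 Two lemmas

Dividing $X^*$ by $\lambda$ replaces $\psi(v,\xi)$ by $\psi(v,\xi/\lambda)$. Except in section 5.3 we make this change and keep the same letters, so that $X^*=V+\varepsilon$. We write $\hat g(\xi)=\int e^{i\xi\cdot x}g(x)\,dx$, and $\mathsf n$ for the standard normal density. Functions may be complex valued, which does not affect the dimensions $d$ and $d^*$.

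In (S), put $\omega(s)=K\log\langle s\rangle$, where $K\ge8(p+1)$ is the integer defining $\|\cdot\|_*$. In (H), put $\omega(s)=|s|$. In both cases $\omega$ is subadditive and $\sum_{n\in\mathbb Z^p}e^{-\omega(n)/8}<\infty$.

Choose $\chi\in C_c^\infty((-1,1)^p)$ whose translates $\chi_n=\chi(\cdot-n)$ sum to one, and $\tilde\chi\in C_c^\infty$ equal to one on $[-1,1]^p$. Let $E_\gamma$ be the Banach space of functions $w$ such that $\chi_nw=\hat w_n$ with $w_n\in L^1$, and

$$\|w\|_\gamma=\sum_ne^{\gamma\omega(n)}\|w_n\|_1<\infty .$$

These spaces decrease as $\gamma$ increases. In each of them $C_c^\infty$ is dense, and convergence implies pointwise convergence. If $\mathcal FL^1$ denotes the space of Fourier transforms of $L^1$ functions, we have continuous inclusions

$$E_0\subset\mathcal FL^1\subset E_{-1/8}.\tag{5.1}$$

Let $r(v,\xi,\eta)$ have $p+1$ continuous derivatives in each of $\xi$ and $\eta$, these being smooth or holomorphic in $v$ according to the setting. Put

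$$[r](\xi,\eta)=\max_{|\beta|,|\beta'|\le p+1}\|\partial_\xi^\beta\partial_\eta^{\beta'}r(\cdot,\xi,\eta)\|_* .$$

For $w\in C_c^\infty$, define

$$\operatorname{Op}(r)w(\xi)=(2\pi)^{-p}\int\Big(\int e^{iv\cdot(\xi-\eta)}r(v,\xi,\eta)w(\eta)\,d\eta\Big)dv .$$

The inner integral is $O(\langle v\rangle^{-p-1})$, and $\operatorname{Op}(1)=I$.

**Lemma 5.1** *Let $\tau\in\{0,1/8\}$ and $|\gamma|\le1/2$. If $[r]\le M_0e^{\omega(\xi-\eta)/4+\tau\omega(\eta)}$, then $\operatorname{Op}(r)$ extends to a map $E_{\gamma+\tau}\to E_\gamma$ of norm at most $CM_0$. The constant $C$ depends only on $p$, and on $K$ in (S).*

*Proof.* By Fubini's theorem, $\chi_m\operatorname{Op}(r)(\tilde\chi_n\hat g)$ is the Fourier transform of $\int k_{mn}(\cdot,y)g(y)\,dy$, where

$$k_{mn}(x,y)=e^{-ix\cdot m+iy\cdot n}\int e^{iv\cdot(m-n)}\rho(v,x-v,v-y)\,dv,\tag{5.2}$$

$$\rho(v,a,b)=(2\pi)^{-2p}\iint e^{-ia\cdot\xi-ib\cdot\eta}\chi(\xi)\tilde\chi(\eta)\,r(v,m+\xi,n+\eta)\,d\xi\,d\eta .$$

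Integrate by parts $p+1$ times in each of $\xi$ and $\eta$. This bounds $v\mapsto\rho(v,x-v,v-y)$ by

$$CM_0e^{\omega(m-n)/4+\tau\omega(n)}\langle x-\operatorname{Re}v\rangle^{-p-1}\langle\operatorname{Re}v-y\rangle^{-p-1}.$$

The bound holds for the first $K$ derivatives in (S), and throughout $\mathcal T$ in (H).

Suppose $m\neq n$. In (S), integrate (5.2) by parts $K$ times. In (H), shift the contour by $i\sigma(m-n)/|m-n|$ and let $\sigma\uparrow1$. Either operation gains a factor $Ce^{-\omega(m-n)}$. Hence, for all $m,n$,

$$|k_{mn}(x,y)|\le CM_0\,e^{-3\omega(m-n)/4+\tau\omega(n)}\langle x-y\rangle^{-p-1}.\tag{5.3}$$

Apply this to the decomposition $w=\sum_n\tilde\chi_n\hat w_n$, use $\gamma\omega(m)\le\gamma\omega(n)+\omega(m-n)/2$, and sum over $m$ and $n$. ∎

By density, the extensions to different spaces agree with each other. Suppose that $a=a(v,\xi)$ satisfies $[a]\le Ce^{\omega(\xi)/8}$. Then the lemma applies with $\tau=1/8$, and

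$$\operatorname{Op}(a)\hat g(\xi)=\int e^{iv\cdot\xi}a(v,\xi)g(v)\,dv,\qquad g\in L^1.\tag{5.4}$$

Indeed, this is Fourier inversion when $\hat g\in C_c^\infty$, and it extends by (5.1). If $b=b(v,\eta)$ and $w\in C_c^\infty$, then $\operatorname{Op}(b)w=\hat g$ with

$$g(v)=(2\pi)^{-p}\int e^{-iv\cdot\eta}b(v,\eta)w(\eta)\,d\eta.\tag{5.5}$$

It follows that $\operatorname{Op}(a)\operatorname{Op}(b)=\operatorname{Op}(ab)$ on $C_c^\infty$.

**Lemma 5.2** *Let $\Phi$ be regular, with $\Phi(v,0)=0$ and $\|\partial_\xi^\beta\Phi(\cdot,\xi)\|_*\le\delta$ for all $\xi$ and $1\le|\beta|\le p+1$. In (S), assume also that*

$$|\partial_v^\alpha\Phi|+\langle\xi\rangle|\nabla_\xi\partial_v^\alpha\Phi|\le c_\alpha\log(2+|\xi|)\quad\text{for all }\alpha,\tag{5.6}$$

*and that $K$ is large enough in terms of $p$ and $c_0$. Put*

$$B=\operatorname{Op}(e^{\Phi(v,\xi)}),\qquad S=\operatorname{Op}(e^{-\Phi(v,\eta)}),\qquad A=\operatorname{Op}(e^{\Phi(v,\xi)-\Phi(v,\eta)}).$$

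*There is $\delta_0>0$, depending only on $p$ and, in (S), on $K$ and $(c_\alpha)_{|\alpha|\le K}$, such that if $\delta\le\delta_0$:*

*(i) $B$ and $S$ map $E_{\gamma+1/8}$ boundedly into $E_\gamma$, and $\|A-I\|\le1/2$ on $E_\gamma$, for $|\gamma|\le1/2$.*

*(ii) $BS=A$ and $SA^{-1}B=I$ on $E_{-1/4}$.*

*Proof.* Let $s=\xi-\eta$ and $D=\Phi(v,\xi)-\Phi(v,\eta)$, so that $\|D\|_*\le C\delta|s|$. We claim that

$$[e^{tD}-1]\le C\delta\,e^{\omega(s)/8}\qquad(t\in\mathbb C,\ |t|\le2).\tag{5.7}$$

In (H), the left side is at most $C\delta\langle s\rangle e^{C\delta|s|}$, which gives (5.7) for small $\delta$.

In (S), we have $|\partial_v^\alpha D|\le C'c_\alpha\log(2+|s|)$ with $C'$ absolute. If $|\xi|\le2|s|$, this follows from the first term of (5.6). Otherwise the segment $[\xi,\eta]$ stays at distance at least $|s|$ from the origin, and it follows from the second term. So $|e^{tD}|\le(2+|s|)^{2C'c_0}$, and derivatives in $v$ cost only powers of $\log(2+|s|)$. Subtracting one, or differentiating in $\xi$ or $\eta$, produces a factor of at most $C\delta\langle s\rangle$. This gives (5.7) when $K/8\ge2C'c_0+2$.

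Define $A_t,B_t,S_t$ by replacing $\Phi$ with $t\Phi$. Apply lemma 5.1 to (5.7), and to the cases $\eta=0$ and $\xi=0$ of (5.7). Choose $\delta_0$ so that the resulting bound on $A_t-I$ is at most $1/2$. This proves (i) uniformly in $|t|\le2$, and $B_tS_t=A_t$ on $E_{-1/4}$ follows by density. By Cauchy's estimates on the Taylor coefficients in $t$ of the three amplitudes, these operators are holomorphic in norm for $|t|<2$.

Now put $Q_t=I-S_tA_t^{-1}B_t$. This is a holomorphic family of maps $E_\gamma\to E_{\gamma-1/4}$ for $-1/4\le\gamma\le1/2$, and $Q_0=0$. Since $B_tS_t=A_t$, we have $Q_t^2=Q_t$ as maps $E_{1/2}\to E_0$.

Suppose that $Q_t:E_{1/2}\to E_{1/4}$ has a first nonzero Taylor coefficient, of order $j\ge1$. Then $Q_t=Q_t^2=O(|t|^{j+1})$ as a map into $E_0$, so that coefficient vanishes, a contradiction. Hence $Q_1=0$ on $E_{1/2}$, and by density on $E_{-1/4}$. ∎

### 5.2 Theorem 2.1

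After rescaling, the $\xi$-derivatives of $\Phi$ in (H) are bounded by $(L/\lambda)^{|\beta|}$. In (S) they are $O(1/\lambda)$ in the norm $\|\cdot\|_*$, and (5.6) holds with constants independent of $\lambda\ge1$. So lemma 5.2 applies for $\lambda>\lambda_0$, with $\lambda_0$ as stated.

We prove parts 1 to 3 together, taking $k=0$ in part 1. Let $\tilde E$ be defined like $E_0$, with the weight $(1+\theta|x|)^k$ inserted in the $L^1$ norms. Under A3($k$) we may integrate by parts $k$ more times in the proof of (5.3). The kernels of $A-I$ then satisfy

$$|k_{mn}(x,y)|\le e^{-3\omega(m-n)/4}\min\big\{C\delta\langle x-y\rangle^{-p-1},\ C_k\langle x-y\rangle^{-p-k-1}\big\}.$$

The norm of $A-I$ on $\tilde E$ is therefore at most

$$\sum_ne^{-3\omega(n)/4}\int\min\big\{C\delta\langle x\rangle^{-p-1},\ C_k\langle x\rangle^{-p-k-1}\big\}(1+\theta|x|)^k\,dx .$$

By dominated convergence and the choice of $\delta_0$, this is less than one for small $\theta>0$. Fix such a $\theta$. Then $A$ is invertible on $\tilde E$, so $A(C_c^\infty)$ is dense in $\tilde E$.

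Suppose that $E[h(X)\mid Z]=0$, and let $H=h\circ\mu$. By A1,

$$\int H(v+e)f(e\mid v)\,de=0\quad\text{for almost every }v.\tag{5.8}$$

Put $H_0(x)=\int H(x+e)F_0(de)$. The functional $\hat u\mapsto\int uH_0$ is continuous on $\tilde E$. In parts 1 and 2 this holds because $H_0=O(\langle x\rangle^k)$. In part 3, both $H$ and $H_0$ are integrable against $\langle x\rangle^{-k}$. Moreover $\sup_x\langle x\rangle^k|u(x)|\le C\|\hat u\|_{\tilde E}$, because each frequency piece of $u$ is its own convolution with a modulation of a fixed Schwartz function.

Take $w\in C_c^\infty$, and write $Sw=\hat g$ and $Aw=\hat u$. By (5.5), $g=O(\langle v\rangle^{-p-k-1})$. By (5.4), the function $x\mapsto\int g(v)f(x-v\mid v)\,dv$ has Fourier transform $\psi_0B\hat g=\psi_0\hat u$. It therefore equals $F_0*u$.

Integrating (5.8) against $g$ gives $\int uH_0=0$. Fubini's theorem applies by the moment bound in parts 1 and 2. In part 3 it applies because $|g|$ is dominated by a multiple of the density of $V$.

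By density, $\int uH_0=0$ whenever $\hat u\in\tilde E$, and in particular for all translates $u$ of $\mathsf n$. Thus $\mathsf n*H$, which is $O(\langle x\rangle^k)$, annihilates all translates of $\mathsf n*F_0$. The Wiener–Beurling theorem states that the translates of a function in $L^1(\langle x\rangle^kdx)$ with a zero-free Fourier transform span a dense subspace (see Reiter and Stegeman, 2000). Hence $\mathsf n*H=0$, and $H=0$ almost everywhere. Since $X^*$ has a density, $h(X)=0$ almost surely.

For part 4, let $E[g_1(V)\mid X^*]=0$, and let $g\in L^1$ be $g_1$ times the density of $V$. Then $\psi_0B\hat g=0$ by (5.4). So $B\hat g=0$, and $\hat g=SA^{-1}B\hat g=0$. ∎

### 5.3 Proposition 2.2

The figure-eight curve $F(z)=\cos z+\frac i2\sin2z$, $z\in[0,2\pi]$, has winding number $1$ around $1/2$ and $-1$ around $-1/2$. Hence, for some $\theta>0$, there are bounded periodic holomorphic functions $a_\pm$ on $\{|\operatorname{Im}z|<\theta\}$ with $F\mp\frac12=e^{\pm iz+a_\pm}$. Subtracting,

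$$e^{-iz+a_-(z)}-e^{iz+a_+(z)}=1.\tag{5.9}$$

Let $\zeta\in C_c^\infty((-\frac12,\frac12))$ equal one on $[-\frac13,\frac13]$. For $b>0$ and $m>2b$, define the block

$$\Phi_{m,b}(v,\xi)=\sum_\pm a_\pm(\theta v)\,\zeta\Big(\frac{\xi-m}{b}\mp1\Big)\quad(\xi\ge0),\qquad\Phi_{m,b}(v,-\xi)=\overline{\Phi_{m,b}(\bar v,\xi)}.$$

For real $v$, the function $e^{-|\xi|}(e^{\Phi_{m,b}}-1)$ and its second $\xi$-derivative have $L^1$ norm at most $C_be^{-m}$. Its inverse Fourier transform is thus bounded by $C_be^{-m}/(1+x^2)$. It is also real and has integral zero.

Let $(b_j)$ enumerate $\{2^n:n\in\mathbb Z\}$, and put $\Phi=\sum_j\Phi_{m_j,b_j}$. Choose the $m_j$ so large that:

* the intervals $[m_j-2b_j,m_j+2b_j]$ are disjoint;
* the bounds above sum to less than half the Cauchy density;
* the sum of the moduli of the first two $\xi$-derivatives of each block is at most $\Gamma(|\xi|)$.

Then $\psi=e^{-|\xi|+\Phi}$ is the characteristic function of a positive conditional density.

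Given $\lambda$, put $s=\theta/\lambda$ and choose $j$ with $s\in[2b_j/3,4b_j/3]$. With $m=m_j$, let

$$h(x)=e^{(m-s)(1+ix)}-e^{(m+s)(1+ix)}-e^{m(1+ix)}.$$

By (5.9),

$$E[h(X^*)\mid V=v]=e^{im\lambda v}\big(e^{-i\theta v+a_-(\theta v)}-e^{i\theta v+a_+(\theta v)}-1\big)=0 .$$

The real part of $h$ is bounded and nonzero. This proves part 2.

For part 1, use a single block with $b=1$. Then A2 holds with some constant $L_1$, and bounded completeness fails at $\lambda=\theta$. Multiplying $X^*$ by $L/L_1$ gives the result with $c=\theta/L_1$. ∎

### 5.4 Theorem 2.3

We use the following compactness criterion. An integral operator on $L^1$ is compact if its columns $k(\cdot,y)$ form a relatively compact subset of $L^1$. Indeed, the image of the unit ball lies in their closed absolutely convex hull.

**Lemma 5.3** *Let $p=1$, and let $r$ satisfy the bound of lemma 5.1 with $\tau=0$. Suppose that $r=0$ when $\min(|\xi|,|\eta|)$ is large. Suppose also that $r$ has pointwise limits $r_\pm(\xi,\eta)$ as $v\to\pm\infty$, with $r_\pm(\xi,\xi)=0$. Then $\operatorname{Op}(r)$ is compact on $E_\gamma$ for $|\gamma|\le1/2$.*

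*Proof.* Only blocks with $\min(|m|,|n|)$ bounded are nonzero. By (5.3) their operator norms on $E_\gamma$ are summable, so it suffices to treat one block. Its columns depend continuously on $y$ in $L^1$, and by (5.2),

$$k_{mn}(y+x,y)=e^{-ixm}\int e^{iu(m-n)}\rho(y+u,x-u,u)\,du .$$

By dominated convergence, this converges in $L^1(dx)$ as $y\to\pm\infty$. The limit has Fourier transform $\chi_m(\xi)\tilde\chi_n(\xi)r_\pm(\xi,\xi)=0$. The criterion applies. ∎

*Step 1: factorization.* Let $\zeta$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For large $R$, put $\Phi=\zeta(\xi/R)\ell$.

In (S), (5.6) holds with constants independent of $R$, and the first two $\xi$-derivatives of $\Phi$ are $O(\log R/R)$ in the norm $\|\cdot\|_*$. In (H), we have $|\ell|\le C+(L/\lambda)|\xi|$ after rescaling. When $L\le\lambda$, these derivatives are then at most $C'L/\lambda+O(1/R)$, with $C'$ universal.

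In both cases we can fix $R$ so that lemma 5.2 applies. Write $\psi=qe^{\Phi}$. Then $q$ is regular and equals one for $|\xi|\ge2R$.

Since $e^\ell\to\psi_\pm\neq0$, the continuous function $\ell$ converges as $v\to\pm\infty$. So $\Phi$ and $q$ converge too, locally uniformly in $\xi$, and the limits $q_\pm$ are $C^2$ and zero-free. The factor $e^\Phi$ has winding number zero on every closed curve, and $q=1$ on the top and bottom sides of a large rectangle. Therefore

$$\kappa=\operatorname{wind}(q_+)-\operatorname{wind}(q_-),\tag{5.10}$$

where $\xi$ runs from $-\infty$ to $+\infty$.

Put $T=\operatorname{Op}(\psi(v,\xi))$ and $M=\operatorname{Op}(q(v,\xi)e^{D})$, with $D$ as in lemma 5.2. Then $M$ is bounded on $E_\gamma$ for $|\gamma|\le1/2$, and $M=TS$ on $E_{-1/4}$. By (5.4), for $g\in L^1$, $T\hat g$ is the Fourier transform of

$$Pg(x)=\int g(v)f(x-v\mid v)\,dv .$$

*Step 2: $M$ is Fredholm of index $-\kappa$ on each $E_\gamma$, $|\gamma|\le1/2$.* Let $\theta_+(v)=1/(1+e^{-v})$, $\theta_-=1-\theta_+$, and

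$$G=\operatorname{Op}\Big(\sum_\pm\theta_\pm(v)\big(q_\pm(\eta)-1\big)\Big).$$

By lemma 5.3, $M-A-G$ is compact. Take $\zeta_0\in C_c^\infty$ equal to one on $[-2R,2R]$, viewed as a multiplication operator. Then $G=G\zeta_0$, and $\zeta_0(A-I)$ is compact by the same lemma. Consequently

$$M-(I+G)A=(M-A-G)-G\zeta_0(A-I)$$

is compact. As $A$ is invertible, it remains to treat $I+G$.

On $\mathcal FL^1$, the operator $I+G$ corresponds to $g\mapsto g+\sum_\pm\theta_\pm\cdot(k_\pm*g)$, where $k_\pm\in L^1$ and $\hat k_\pm=q_\pm-1$. Replace its integral kernel by

$$\mathbf 1\{x,y>0\}k_+(x-y)+\mathbf 1\{x,y<0\}k_-(x-y).$$

The columns of the difference extend continuously to each closed half-line and tend to zero at infinity. So the difference is compact.

We now use the theorem of Krein (1958). If $k\in L^1(\mathbb R)$ and $1+\hat k$ has no zeros, then $g\mapsto g+\int_0^\infty k(\cdot-y)g(y)\,dy$ is Fredholm on $L^1(0,\infty)$, with index $-\operatorname{wind}(1+\hat k)$. Reflection gives the opposite sign on the negative half-line. By (5.10), $I+G$ is Fredholm of index $-\kappa$ on $\mathcal FL^1$.

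Finally, $G=G\zeta_0$ maps $E_{-1/2}$ boundedly into $E_{1/2}$. Let $J$ be the inclusion of $E_{1/2}$ into $\mathcal FL^1$ or into some $E_\gamma$. The operators $I+JG$ and $I+GJ$ are Fredholm together and have the same index. This transfers the conclusion from $\mathcal FL^1$ to $E_{1/2}$, and from there to each $E_\gamma$.

*Step 3: the null spaces.* The space $E_{1/2}$ is dense in $E_{-1/2}$. Passing from the first to the second can only enlarge the kernel of $M$ and shrink the kernel of its adjoint $M'$. The index is the same on both spaces, so neither kernel changes. Thus every null vector of $M$ in $E_{-1/2}$ lies in $E_{1/2}$. Likewise, every null functional of $M'$ on $E_{1/2}$ extends continuously to $E_{-1/2}$.

Multiplication by the density of $V$ identifies $\mathcal N^*$ with $\ker P\subset L^1$. If $Mw=0$, then $Sw\in E_{3/8}\subset\mathcal FL^1$, so $Sw=\hat g$ with $Pg=0$. The map $S$ is injective because $BS=A$. Conversely, every $g\in L^1$ can be written as

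$$\hat g=Sw,\qquad w=A^{-1}B\hat g\in E_{-1/4},\tag{5.11}$$

and $Pg=0$ then gives $Mw=0$. Hence $d^*=\dim\ker M$.

Let $\mathcal N_0\subset L^\infty(dx)$ be the annihilator of the range of $P$. By A1, it consists of the bounded $h$ with $E[h(X^*)\mid V]=0$, taken modulo Lebesgue null sets. For $h\in\mathcal N_0$, the functional $\Lambda_h(\hat u)=\int hu$ vanishes on $M(C_c^\infty)=TS(C_c^\infty)$. So $h\mapsto\Lambda_h$ is an injection of $\mathcal N_0$ into $\ker M'$.

Conversely, any $\Lambda\in\ker M'$ is continuous on $E_{-1/2}\supset\mathcal FL^1$. It therefore equals $\Lambda_h$ for some bounded $h$. By (5.11), $\int h\,Pg=\Lambda(Mw)=0$ for all $g\in L^1$. Hence $\dim\mathcal N_0=\dim\ker M'<\infty$.

Every bounded function supported where the density of $X^*$ vanishes belongs to $\mathcal N_0$. Since $\mathcal N_0$ has finite dimension, that set is Lebesgue null. So $\mathcal N=\mathcal N_0$, and

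$$d-d^*=-\operatorname{ind}M=\kappa .$$

*Step 4: analyticity in (H).* Let $h\in\mathcal N$ and $u\in C_c^\infty$. The continuity of $\Lambda_h$ on $E_{-1/2}$ and Bernstein's inequality give

$$\Big|\int h\,u^{(j)}\Big|\le C\sum_ne^{-|n|/2}(|n|+1)^j\|u\|_1\le C^{j+1}j!\,\|u\|_1 .$$

Thus $\|h^{(j)}\|_\infty\le C^{j+1}j!$ for all $j$, and $h$ is real analytic. ∎

### 5.5 Proposition 2.4

Keep $\Phi$ and $S$ from the previous proof, and put $\tilde M=\operatorname{Op}(\tilde\psi(v,\xi)e^{-\Phi(v,\eta)})$. The function $(\tilde\psi-\psi)e^{-\Phi}$ equals $\tilde\psi-\psi$ at low frequencies and $(\tilde\psi/\psi-1)q$ elsewhere. Lemma 5.1 thus gives $\|\tilde M-M\|\le C\Delta(\tilde\psi,\psi)$ on $E_{\pm1/2}$.

A small perturbation preserves the Fredholm index and cannot increase the dimension of the kernel or cokernel. Step 3 used only the factorization through $S$ and the equality of the indices on these two spaces. It therefore applies to $\tilde M$, which proves part 1.

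For part 2, let $\mathcal C$ be the set of finite nonnegative combinations $a$ of the functions $e^{-(v-v_0)^2}$, $v_0\in\mathbb R$, with $\|a\|_*<\delta'$. Consider the conditional densities

$$\tilde f(e\mid v)=\frac{f(e\mid v)+a(v)\mathsf n(e)}{1+a(v)},\qquad a\in\mathcal C .$$

At high frequencies, $\hat{\mathsf n}/\psi$ and its derivatives decay faster than any exponential. So, for small $\delta'$, these densities satisfy A4 with the same limits, and $\Delta=O(\delta')$.

The denominator does not affect the two dimensions. We drop it, and let $M_a$ be the operator associated with $f+a\mathsf n$, to which step 3 still applies. Choose $a\in\mathcal C$ minimizing $\dim\ker M_a$.

Suppose that both null spaces are nontrivial. Take nonzero elements $h\in L^\infty$ and $g\in L^1$ of them, with $\hat g=Sw$ and $M_aw=0$. The function $\mathsf n*h$ is analytic and not identically zero, so $g\cdot(\mathsf n*h)$ is a nonzero element of $L^1$. Hence some $b(v)=e^{-(v-v_0)^2}$ satisfies $\int b\,g\,(\mathsf n*h)\neq0$.

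Write $M_{a+tb}=M_a+tM_1$. The last integral equals $\Lambda_h(M_1w)$, so the map $\bar M_1:\ker M_a\to\operatorname{coker}M_a$ induced by $M_1$ is nonzero. For small $t$, eliminating the invertible part of $M_a$ identifies $\ker M_{a+tb}$ with the kernel of a matrix $t\bar M_1+O(t^2)$. For small $t>0$ this kernel has smaller dimension than $\ker M_a$, which contradicts the choice of $a$. Thus $\min(\tilde d,\tilde d^*)=0$, and part 1 gives $\tilde d=\max(\kappa,0)$. ∎

### 5.6 Proposition 3.1

The difference $h$ of two candidates for $\varphi$ satisfies $E[h(X)\mid Z]=0$. Part 1 then follows from theorem 2.1.

In part 2 the identified set is $\varphi+\mathcal N$. Moreover, $E[g(V)E(Y\mid V)]=E[g(V)\varphi(X)]$ vanishes for all bounded $\varphi$ exactly when $g\in\mathcal N^*$. The claim follows from (2.4).

In part 3, let $h$ be bounded with $E[h(X)\mid Z]=0$. Then $h\circ\mu\in\mathcal N$, so it has a real analytic version. Since $X$ has an atom and $X^*$ has a density, this version is constant on a set of positive measure, and hence everywhere. Its conditional mean is zero, so it vanishes. ∎
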